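# The Price of an Unknown Distance Function in Non-Parametric Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric reinforcement learning replaces the choice of features by the choice of a distance function under which the optimal action-value function is Lipschitz. We determine what it costs to make this choice from data. For every finite family of distance functions, every set of sample locations and every discount factor $\gamma\ge 1/2$, we characterize all attainable max-norm guarantees up to a logarithmic factor. Choosing between two distance functions is as hard as working with their sum, and only pairs of candidates matter. As a consequence, if the value function depends on $D$ unknown coordinates out of $p$, the optimal batch rate is $n^{-1/(2+2D)}$, although the regression rate is $n^{-1/(2+D)}$. With episodes of length $T$, the dimension in the rate is exactly $2D$, $2D-1$ or $D$, with transitions at $\gamma^T=1/2$ and $\gamma^T=1/3$. Finally, adaptively chosen one-step samples recover dimension $D$ for every discount factor, at a cost polynomial in the horizon and in $\ln p$.

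## 1 Introduction and motivation

Non-parametric approximate linear programming (NP-ALP) needs no features. Pazis and Parr (2013) showed that it can learn from noisy transitions with a max-norm guarantee, whose statistical term decays as $n^{-1/(2+D)}$ up to logarithms. Here $D$ is the dimension of the space under a distance function that makes the value function Lipschitz. It can be far smaller than the ambient dimension.

Their assumption is that such a distance function exists, but their algorithm must be given it. The user has to decide which state variables matter, how to scale them, or which embedding to trust. The same holds for nearest neighbor methods and for state abstraction. Much of the difficulty of feature selection has therefore moved into the distance function.

In regression, unknown relevant coordinates cost only logarithmic factors. One might expect the same in reinforcement learning. We show that bootstrapping changes the exponent, and we identify kinds of data that restore it.

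We prove three results. 1) For arbitrary candidate distance functions and an arbitrary batch, one inequality per pair of candidates determines which error guarantees can hold simultaneously. A max-min combination of NP-ALP solutions attains all of them (Theorem 4.3). 2) For $D$ unknown relevant coordinates, we find the minimax exponent for every discount factor and episode length, both for value estimation and for policy performance (Theorem 4.8). 3) We give a sampling rule for a simulator that attains the exponent of a learner who knows the coordinates (Theorem 4.12).

## 2 Background

We consider a Markov Decision Process (MDP) with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma\in(0,1)$. A transition may end the process, and every value function is zero at the terminal state. We write $x=(s,a)$ and $V_f(s)=\max_a f(s,a)$. The policy $\pi_f$ is greedy for $f$, and $\|\cdot\|$ is the max-norm. All sets and functions are assumed measurable.

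The optimal action-value function $Q^*$ is the unique bounded solution of $Q(x)=E[r+\gamma V_Q(s')\mid x]$, and $V^*=V_{Q^*}$. We normalize so that $|r|\le1$ and $\|Q^*\|\le 1$, which can be arranged for any bounded rewards by scaling. Statements about the horizon $1/(1-\gamma)$ refer to this normalization.

The *loss* of a stationary, possibly randomized, policy $\pi$ is $\|V^*-V^\pi\|$. The loss of $\pi_f$ is at most $2\|f-Q^*\|/(1-\gamma)$ (Singh and Yee 1994).

Our lower bounds use Le Cam's method in the following form. Let MDPs $M_1,M_2$ have the same transitions. Let their rewards be $\pm1$, independent of the next state, with means $R_1,R_2\in[-1/2,1/2]$. Call them *confusable* if, under $M_1$,

$$E\sum_{\text{samples }i}\big(R_1(x_i)-R_2(x_i)\big)^2\le\tfrac14. \tag{1}$$

Each sample contributes at most $\frac43(R_1-R_2)^2$ to the Kullback-Leibler divergence. By the chain rule and Pinsker's inequality, the two laws of the data are then at total variation distance below $1/2$. Hence, if a learner succeeds with probability at least $3/4$ in each of two confusable MDPs, some single output succeeds in both.

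## 3 NP-ALP with an unknown distance function

### Definitions and assumptions

A *distance function* is a pseudometric $d$ on $\mathcal S$, with the Lipschitz constant absorbed into it. The action space is compact under a fixed, known pseudometric $d_{\mathcal A}$, and

$$\bar d\big((s,a),(s',a')\big)=d(s,s')+d_{\mathcal A}(a,a').$$

Let $\mathcal M(d)$ be the set of MDPs with $|Q^*(x)-Q^*(x')|\le\bar d(x,x')$ for all $x,x'$. We assume no continuity of rewards or transitions.

Actions are *discrete* if $2\le|\mathcal A|<\infty$ and distinct actions are at distance 2, which imposes no constraint between them. In the same way, a state abstraction is a distance function with values in $\{0,2\}$.

The learner is given a family $\mathcal D$ of $K$ distance functions, and the MDP lies in $\mathcal M(d)$ for some unknown $d\in\mathcal D$. It observes independent outcomes $(r_i,s_i')$ at arbitrary fixed locations $x_i=(s_i,a_i)$, for $i=1,\dots,n$.

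Let $\rho(d)$ be the least $\rho>0$ such that every closed $\bar d$-ball of radius $\rho$ contains at least $\rho^{-2}$ samples, or $\infty$ if there is none. Define

$$\mathcal E(d)=\min\Big\{1,\frac{\rho(d)}{1-\gamma}\Big\}.$$

We will see that $\mathcal E(d)$ measures the error attainable when $d$ is known.

A *guarantee* is a function $\psi:\mathcal D\to[0,\infty)$. A learner *attains* $\psi$ with confidence $1-\delta$ if, for every $d\in\mathcal D$ and every MDP in $\mathcal M(d)$, its output satisfies $\|\hat Q-Q^*\|\le\psi(d)$ with probability at least $1-\delta$. We call $\psi$ *feasible* if

$$\psi(d)+\psi(d')\ \ge\ \mathcal E(d+d')\qquad\text{for all }d,d'\in\mathcal D,\text{ including }d=d'. \tag{2}$$

### The algorithm

For a single distance function $d$, define $\tilde Q_d$ as follows. If $\mathcal E(d)=1$, set $\tilde Q_d=0$. Otherwise let $k=\lceil\rho(d)^{-2}\rceil$, let $\mathcal N_i$ index the $k$ samples nearest to $x_i$, and solve this form of the NP-ALP:

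$$\begin{aligned}
&\text{minimize }\textstyle\sum_i q_i,\text{ subject to:}\\
&q_i\ge\frac1k\sum_{j\in\mathcal N_i}\big(r_j+\gamma v_j-\bar d(x_i,x_j)\big)&&\text{for all }i,\\
&v_j\ge q_i-d(s_j',s_i)&&\text{for all }i\text{ and nonterminal }s'_j,
\end{aligned}$$

with $v_j=0$ when $s_j'$ is terminal. Set $\tilde Q_d(x)=\max_i\{q_i-\bar d(x,x_i)\}$.

Given a feasible $\psi$ and $\delta\le1/2$, put $\ell=\ln(2nK/\delta)$ and proceed as follows.

1. Compute $\tilde Q_{d+d'}$ for all $d,d'\in\mathcal D$.
2. Define
$$\hat Q(x)=\max_{d\in\mathcal D}\ \min_{d'\in\mathcal D}\Big\{\tilde Q_{d+d'}(x)+9\sqrt\ell\,\big(\psi(d')-\psi(d)\big)\Big\}. \tag{3}$$
3. Act greedily with respect to $\hat Q$.

### Key properties

**Guarantees can be computed in advance.** The numbers $\mathcal E(d+d')$ depend only on the sample locations. Since (2) is linear in $\psi$, the best feasible guarantee under any weighting of the candidates is the solution of a linear program.

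**No candidate has to be identified.** The pair that determines (3) may change with $x$. The number of neighbors is also set separately for each pair, without tuning.

### Practical considerations

The algorithm solves $K(K+1)/2$ linear programs, each with at most $2n$ variables. Its statistical dependence on $K$ is logarithmic, but its running time is quadratic in $K$.

## 4 Error bounds

### Arbitrary distance functions

The first lemma applies the classical argument for averagers (Gordon 1995; Tsitsiklis and Van Roy 1996) to NP-ALP.

**Lemma 4.1.** *Let the MDP lie in $\mathcal M(d)$ and let $\ell\ge1$. With probability at least $1-2ne^{-\ell}$,*
$$\|\tilde Q_d-Q^*\|\le9\sqrt\ell\,\mathcal E(d).$$

*Proof.* The case $\mathcal E(d)=1$ is immediate, so assume otherwise and put $\rho=\rho(d)$. Let $F(q)_i$ be the right side of the first constraint, with each $v_j$ as small as the constraints allow. The map $F$ is a monotone $\gamma$-contraction. Every feasible $q$ satisfies $q\ge F(q)$ and hence dominates the fixed point of $F$. That fixed point is feasible, so it solves the program.

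Let $q_i^*=Q^*(x_i)$. Every $x$ has a sample within distance $\rho$, so

$$Q^*(x)-2\rho\le\max_i\{q_i^*-\bar d(x,x_i)\}\le Q^*(x). \tag{4}$$

Maximizing over actions gives the same bounds on $\max_i\{q_i^*-d(s,s_i)\}$ in terms of $V^*(s)$.

The variables $r_j+\gamma V^*(s_j')-Q^*(x_j)$ are independent and centered, and each lies in an interval of length 4. By Hoeffding's inequality, with the stated probability their averages over all the sets $\mathcal N_i$ are at most $\sqrt{8\ell}\,\rho$ in absolute value.

For $j\in\mathcal N_i$ we also have $Q^*(x_j)-\bar d(x_i,x_j)\in[q_i^*-2\rho,\,q_i^*]$. Thus $\|F(q^*)-q^*\|\le(4+\sqrt{8\ell})\rho$. Contraction and (4) give
$$\|\tilde Q_d-Q^*\|\le\frac{(6+\sqrt{8\ell})\rho}{1-\gamma}\le 9\sqrt\ell\,\mathcal E(d).\qquad\square$$

For the converse, we place a peak in one distance function and a pit in the other at the same point. The difference of the two functions is twice as large there as anywhere that only one of them is nonzero. For $\gamma\ge1/2$, transitions to that point can therefore account for the difference everywhere outside a small ball of $d+d'$.

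**Lemma 4.2.** *Let $\gamma\ge1/2$, let $d,d'$ be any distance functions, and let $0<h<\mathcal E(d+d')/6$. There are confusable MDPs $M_1\in\mathcal M(d)$ and $M_2\in\mathcal M(d')$ whose optimal action-value functions differ by $2h$ in max-norm. If actions are discrete and $\gamma\ge2/3$, they can be chosen so that the two losses of every policy sum to at least $h$.*

*Proof.* Put $\rho=6(1-\gamma)h$, so that $\rho<\rho(d+d')$. There is a point $x_\circ=(s_\circ,a_\circ)$ such that fewer than $\rho^{-2}$ samples satisfy $u+v\le\rho$, where
$$u(x)=\bar d(x,x_\circ),\qquad v(x)=d'(s,s_\circ).$$
Take $\tau=0$ for the first claim and $\tau=(1-\gamma)h$ for the second. Define

$$Q_1=(h-u)_+,\qquad Q_2=-\big(h-v-\min\{\tau,d_{\mathcal A}(a,a_\circ)\}\big)_+ .$$

These functions are 1-Lipschitz for $\bar d$ and $\bar d'$ respectively. Let $V_i=V_{Q_i}$, $g=Q_1-Q_2\ge0$ and $G=V_1(s_\circ)-V_2(s_\circ)$. Then $\|g\|=g(x_\circ)=2h$ and $2h-\tau\le G\le2h$. In both cases our assumption on $\gamma$ gives $\gamma G\ge h$.

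In both MDPs, $x$ leads to $s_\circ$ with probability $P(x)=\min\{1,g(x)/(\gamma G)\}$, and otherwise the process ends. Rewards are $\pm1$ with means
$$R_i(x)=Q_i(x)-\gamma P(x)V_i(s_\circ)\in[-h,h].$$
Then $Q_i$ solves the Bellman equation of $M_i$, and $R_1-R_2=(g-\gamma G)_+$.

Where this difference is positive we have $g>h$, so neither $Q_1$ nor $Q_2$ vanishes, and $g\le2h-u-v$. At such a point,
$$R_1-R_2\le2(1-\gamma)h+\tau-u-v\le\rho/2-u-v.$$
The mean rewards therefore differ at fewer than $\rho^{-2}$ samples, and by at most $\rho/2$. This proves (1).

For the second claim, let a policy choose $a_\circ$ at $s_\circ$ with probability $z$, and let $\Lambda_i$ be its suboptimality at $s_\circ$ in $M_i$. In $M_1$ every other action is worse than $a_\circ$ by $h$. In $M_2$ every other action is better by $\tau$. Since $P(x_\circ)=1$,
$$\Lambda_1\ge(1-z)h+z\gamma\Lambda_1,\qquad\Lambda_2\ge z(1-\gamma)h+z\gamma\Lambda_2 .$$
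Adding gives $(1-z\gamma)(\Lambda_1+\Lambda_2)\ge(1-z\gamma)h$. $\square$

The two lemmas yield the first main theorem.

**Theorem 4.3.** *Fix any finite family $\mathcal D$ and any sample locations.*

*(a) For every $\gamma$ and every feasible $\psi$, the estimate (3) attains $18\sqrt\ell\,\psi$ with confidence $1-\delta$. Its greedy policy then has loss at most $36\sqrt\ell\,\psi(d)/(1-\gamma)$ on $\mathcal M(d)$.*

*(b) If $\gamma\ge1/2$ and any learner attains $\psi$ with confidence $3/4$, then $3\psi$ is feasible.*

*(c) Let actions be discrete and $\gamma\ge2/3$. If, throughout each $\mathcal M(d)$, a learner's policy has loss at most $\psi(d)$ with probability at least $3/4$, then $6\psi$ is feasible.*

*Proof.* Let the MDP lie in $\mathcal M(d^*)$ and put $\kappa=9\sqrt\ell$. The MDP also lies in $\mathcal M(d^*+d)$ for every $d$. By Lemma 4.1 and (2), with probability at least $1-\delta$,
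$$\|\tilde Q_{d^*+d}-Q^*\|\le\kappa\big(\psi(d^*)+\psi(d)\big)\qquad\text{for all }d\in\mathcal D.$$
Taking $d=d^*$ in the maximum of (3) gives $\hat Q\ge Q^*-2\kappa\psi(d^*)$. Taking $d'=d^*$ in each minimum gives $\hat Q\le Q^*+2\kappa\psi(d^*)$. This proves (a).

For (b), some output succeeds in both MDPs of Lemma 4.2, so $\psi(d)+\psi(d')\ge2h$. For (c), the same reasoning gives $\psi(d)+\psi(d')\ge h$. Now let $h$ increase to $\mathcal E(d+d')/6$. $\square$

The constants in (a) and (b) are universal, so the characterization of estimation error includes its dependence on the horizon. Parts (b) and (c) also hold for random locations drawn before any outcome is seen: use expected counts in the definition of $\rho$, and the proof is unchanged.

Theorem 4.3 determines when a learner can compete with one that knows the distance function.

**Corollary 4.4.** *Let $\gamma\ge1/2$, $\delta=1/4$ and*
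$$\chi=\max_{d,d'\in\mathcal D}\frac{\mathcal E(d+d')}{\mathcal E(d)+\mathcal E(d')}.$$
*The infimum of the factors $C$ for which $C\mathcal E$ is attainable lies between $\chi/3$ and $18\sqrt\ell\,\chi$. If $\mathcal D$ is totally ordered pointwise, then $\chi\le2$.*

*Proof.* The guarantee $C\mathcal E$ is feasible exactly when $C\ge\chi$. If $d\le d'$, then $\rho(d+d')\le\rho(2d')\le2\rho(d')$. $\square$

Tuning the scale of a distance function is thus essentially free. Choosing between incomparable candidates can be impossible. Suppose that every class of each of two abstractions has arbitrarily many samples of each action, but some nonempty intersection of classes has none. Then $\mathcal E(d)$ and $\mathcal E(d')$ are arbitrarily small, while $\mathcal E(d+d')=1$.

### Unknown relevant coordinates

From now on $\mathcal S=[0,1]^p$, actions are discrete, and $p\ge2D$. For a set $J$ of $D$ coordinates, let $d_J(s,s')=\max_{j\in J}|s_j-s'_j|$. Let $\mathcal M_D=\bigcup_J\mathcal M(d_J)$.

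**Corollary 4.5.** *Let $\gamma\ge1/2$. For any sample locations and any $\psi$ attained with confidence $3/4$,*
$$\psi(d_J)\ge\tfrac1{18}\,n^{-1/(2+2D)}$$
*for all but a fraction $D/p$ of the sets $J$.*

*Proof.* Let $J,J'$ be disjoint and $\rho=\rho(d_J+d_{J'})$. A grid of spacing $3\rho$ on their $2D$ coordinates gives at least $(3\rho)^{-2D}$ disjoint balls, each with at least $\rho^{-2}$ samples. Hence $\mathcal E(d_J+d_{J'})\ge\frac13n^{-1/(2+2D)}$.

By Theorem 4.3(b), any two sets that violate the claimed bound must intersect. For $p\ge2D$, a pairwise intersecting family of $D$-sets has at most $\binom{p-1}{D-1}=\frac Dp\binom pD$ members (Erdős, Ko, and Rado 1961). $\square$

So the dimension doubles for almost every set of relevant coordinates when $p\gg D$. We next ask whether following the process for several steps helps.

Suppose the data are $n$ episodes, each starting at an independent uniform state and running for $T$ steps or until termination. Independent transitions are the case $T=1$. Define

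$$m=\begin{cases}D&\text{if }\gamma^T<1/3,\\ 2D-1&\text{if }1/3\le\gamma^T<1/2,\\ 2D&\text{if }\gamma^T\ge1/2.\end{cases} \tag{5}$$

The notation $\tilde O$ hides powers of $\ln(np/\delta)$ and constants depending on $D$, $|\mathcal A|$, $\gamma$ and $T$.

**Lemma 4.6.** *With uniformly random actions, some learner satisfies $\|\hat Q-Q^*\|=\tilde O(n^{-1/(2+m)})$ with probability at least $1-\delta$, throughout $\mathcal M_D$.*

*Proof.* Let $J^*$ be the true set. Split $[0,1]$ into $N=\lceil n^{1/(2+m)}\rceil$ equal intervals. For a set $I$ of coordinates, an *$I$-cell* is obtained by fixing the interval of each coordinate in $I$.

*Candidates.* For each $J$, compute $\tilde Q_{d_J}$ from the first transitions of half of the episodes. Evaluate it at the center of each $J$-cell and clip to $[-1,1]$. This gives a function $f_J$ that is constant on $J$-cells for each action.

A Chernoff bound on the counts in a regular grid gives $\rho(d_{J^*})=\tilde O(n^{-1/(2+D)})$. Applying Lemma 4.1 conditionally on the locations, we find that with probability at least $1-\delta/2$ the candidate $f^*=f_{J^*}$ satisfies
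$$\alpha:=\|f^*-Q^*\|=\tilde O(1/N).$$

*Tests.* A test $\sigma$ specifies a cell with at most $m$ fixed coordinates, a candidate $f'$ called its *leader*, and a rule for the first action. That rule is either a fixed action or $\pi_{f'}$. The test starts uniformly in the cell, applies the rule, and then follows $\pi_{f'}$. Set
$$\Delta_\sigma(f)=E_\sigma\Big[f(s_0,a_0)-\sum_{t<T}\gamma^tr_t-\gamma^TV_f(s_T)\Big].$$
The *score* of a candidate $f$ is the largest of the numbers $-\Delta_\sigma(f)$ over all tests and $\Delta_\sigma(f)$ over tests led by $f$.

By telescoping,
$$\Delta_\sigma(Q^*)=E_\sigma\sum_{1\le t<T}\gamma^t\big(V^*(s_t)-Q^*(s_t,a_t)\big).$$
This is nonnegative, and it is at most $2T\alpha$ when $f^*$ leads. So $f^*$ has score at most $2(T+1)\alpha$.

Estimate each $\Delta_\sigma(f)$ from the other half of the episodes by importance weighting. The weights have mean one and are at most $N^m|\mathcal A|^T$. There are at most $(|\mathcal A|+1)(pN)^{O(D)}$ quantities to estimate. By Bernstein's inequality, with probability at least $1-\delta/2$ all errors are
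$$\tilde O\big(\sqrt{N^m/n}+N^m/n\big)=\tilde O(1/N).$$
Output the candidate $f=f_J$ of least estimated score. Both $f$ and $f^*$ then have true score at most some $\theta=\tilde O(1/N)$.

*Comparison.* Put $g=f-f^*$, $W=V_f-V_{f^*}$, $w_\pm=\sup(\pm W)_+$ and $\beta=\gamma^T$. The difference
$$\Delta_\sigma(f)-\Delta_\sigma(f^*)=E_\sigma\big[g(s_0,a_0)-\beta W(s_T)\big]$$
is at most $2\theta$ when $f$ leads and at least $-2\theta$ when $f^*$ leads. Moreover, $g(s,\pi_{f^*}(s))\le W(s)\le g(s,\pi_f(s))$.

Write $\langle\cdot\rangle_I$ for the average over the $I$-cell containing a given state. For $|I|\le m$ and every action $a$, we obtain

$$-\beta w_--2\theta\le\langle W\rangle_I\le\beta w_++2\theta,\qquad|\langle g(\cdot,a)\rangle_I|\le\beta\|W\|+2\theta. \tag{6}$$

Each of $W$ and $g(\cdot,a)$ is a function constant on $J$-cells plus a function constant on $J^*$-cells. Any such sum $\phi$ satisfies

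$$\phi=\langle\phi\rangle_J+\langle\phi\rangle_{J^*}-\langle\phi\rangle_{J\cap J^*}, \tag{7}$$

as one checks on each summand using independence of the coordinates. There are three cases.

- If $|J\cup J^*|\le m$, then $W=\langle W\rangle_{J\cup J^*}$, so $\|W\|\le\beta\|W\|+2\theta$.
- If $\beta<1/3$, then (6) and (7) give $\|W\|\le3\beta\|W\|+6\theta$.
- Otherwise, by (5), $\beta<1/2$ and $J\cap J^*=\emptyset$. The last average in (7) is then the overall mean $\bar W$, so
$$\sup W\le2\beta w_++4\theta-\bar W,\qquad-\inf W\le2\beta w_-+4\theta+\bar W.$$
If $W$ takes both signs, add these inequalities. If $W\ge0$, use the first with $\bar W\ge0$. If $W\le0$, use the second with $\bar W\le0$. Each option gives $\|W\|\le8\theta/(1-2\beta)$.

In all cases $\|W\|=O(\theta)$. Applying (6) and (7) to $g$ gives $\|g\|\le3\beta\|W\|+6\theta$. Hence $\|f-Q^*\|\le\|g\|+\alpha=\tilde O(1/N)$. $\square$

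The factors 2 and 3 in this proof are both necessary.

**Lemma 4.7.** *There is $c=c(D,T)>0$ such that, for any rule of choosing actions, even an adaptive one, no learner has estimation error at most $cn^{-1/(2+m)}$ with probability at least $3/4$ throughout $\mathcal M_D$. The same holds for policy loss.*

*Proof.* Choose $D$-sets $J,J'$ with $|J\cup J'|=m$, and let $h\le1/8$. For $z\in\{\frac14,\frac12,\frac34\}$ define
$$b_I^z(s)=\Big(h-\max_{j\in I}|s_j-z|\Big)_+ .$$
In the middle case of (5), put $\phi_I^z=2b_I^z-\frac12b^z_{J\cap J'}$ and $\lambda=3$. In the other cases, put $\phi_I^z=b_I^z$ and $\lambda=2$. Fix an action $a_\circ$, and for $I\in\{J,J'\}$ set
$$F_I(s,a)=\tfrac18\Big(\phi_I^{1/4}(s)-\phi_I^{1/2}(s)+\mathbb 1[a=a_\circ]\,\phi_I^{3/4}(s)\Big).$$
Then $Q_1=F_J$ and $Q_2=-F_{J'}$ are 1-Lipschitz for $\bar d_J$ and $\bar d_{J'}$, and both are bounded by $3h/16$. Let $g=Q_1-Q_2$.

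Let $B$ be the set of states where some $b_J^z$ and some $b_{J'}^{z'}$ are both positive. Its volume is at most $9(2h)^m$. Outside $B$ we have $|g|\le h/8$:

- In the first case of (5), $J=J'$ and $g=0$ outside $B$.
- In the last case, at most one bump is nonzero outside $B$.
- In the middle case, at most one $z$ contributes, through $2b_J^z+2b_{J'}^z-b^z_{J\cap J'}$. One of $b_J^z,b_{J'}^z$ vanishes and the other lies in $[0,b^z_{J\cap J'}]$, so this expression lies in $[-h,h]$.

On the diagonal segment $\Gamma=\{(t,\dots,t):\frac14\le t\le\frac12\}$, neither $Q_i$ depends on the action, and $g$ decreases continuously from $\lambda h/8$ to $-\lambda h/8$. In both MDPs, let $x$ lead deterministically to the first point $s'\in\Gamma$ at which $g$ is closest to $g(x)/\gamma$. Use $\pm1$ rewards with means $Q_i(x)-\gamma V_{Q_i}(s')$, so that $Q_i$ is optimal in $M_i$. These means always differ by at most $h$, and they agree whenever $|g(x)|\le\gamma\lambda h/8$.

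Consider an episode that starts outside $B$. In the first case, $g$ stays zero. In the other cases $\gamma^T\ge1/\lambda$, so for every $t<T$,
$$|g(x_t)|\le\gamma^{-t}h/8\le\gamma\lambda h/8.$$
Thus only episodes that start in $B$ contribute to (1), and the sum is at most $9(2h)^mnTh^2$. The MDPs are confusable when $h$ is a small multiple of $n^{-1/(2+m)}$.

At $(\frac34,\dots,\frac34)$, action $a_\circ$ is better than all others by at least $h/8$ in $M_1$, and worse by at least $h/8$ in $M_2$. Hence every policy has loss at least $h/16$ in one of them. Since $\|g\|\ge h/4$, every estimate has error at least $h/8$ in one of them. $\square$

**Theorem 4.8.** *From $n$ episodes of length $T$ with uniform starting states, the minimax max-norm estimation error and the minimax policy loss over $\mathcal M_D$ are both $n^{-1/(2+m)}$, with $m$ given by (5), up to the factors hidden by $\tilde O$.*

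*Proof.* Combine Lemmas 4.6 and 4.7 with the bound for greedy policies in Section 2. $\square$

For example, at $\gamma=0.98$ the dimension is $2D$ for episodes of at most 34 steps, $2D-1$ for 35 to 54 steps, and $D$ from 55 steps on.

Two further facts show that the doubling is hard to avoid. First, it does not require irregular dynamics. It persists under the Lipschitz model assumptions of Pazis and Parr (2013), taken in the ambient max-norm.

**Proposition 4.9.** *For $T=1$ and $\gamma\ge1/2$, the lower bound $\Omega(n^{-1/(2+2D)})$ on estimation error holds with two candidates, $\frac32$-Lipschitz mean rewards, and a known 1-Lipschitz transition model that does not depend on $n$.*

*Proof.* For disjoint $J,J'$, put $u=\max_{j\in J}s_j$ and $v=\max_{j\in J'}s_j$. Under any action, move with probability $1/(2\gamma)$ to the state whose coordinates all equal $\min\{u,v\}$, and otherwise terminate. Take $Q_1=(h-u)_+$ and $Q_2=-(h-v)_+$. The required mean rewards are
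$$R_1=Q_1-\tfrac12(h-\min\{u,v\})_+,\qquad R_2=Q_2+\tfrac12(h-\min\{u,v\})_+ .$$
Their difference is $(h-\max\{u,v\})_+$. The sum in (1) is therefore at most $nh^{2+2D}$, while $\|Q_1-Q_2\|=2h$. $\square$

Second, long episodes with random actions remove the doubling only at a cost exponential in the horizon.

**Proposition 4.10.** *Let $T_0=\lfloor\ln2/\ln(1/\gamma)\rfloor$ and $\epsilon\le1/72$. With uniformly random actions and any episode length, estimation to within $\epsilon$ with confidence $3/4$ on $\mathcal M_D$ requires*
$$n\ge c_D\,\epsilon^{-(2+D)}\min\{\epsilon^{-D},|\mathcal A|^{T_0}\},$$
*where $c_D>0$ depends only on $D$.*

*Proof.* Use the construction of Lemma 4.7 with disjoint sets, $\lambda=2$ and $h=9\epsilon$. Change every action other than $a_\circ$ so that it terminates with mean reward $-1/2$. The values $Q_i(\cdot,a_\circ)$ remain optimal and still differ by $h/4>2\epsilon$.

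An episode plays $a_\circ$ at most once in expectation. If it starts outside $B$, its mean rewards can differ only at steps $t\ge T_0$, and only if $g(s_0,a_\circ)\ne0$. The latter event has probability at most $6(2h)^D$. The expected number of plays of $a_\circ$ at steps $t\ge T_0$ is at most $|\mathcal A|^{-T_0}$. The sum in (1) is thus at most
$$nh^2\big(9(2h)^{2D}+6(2h)^D|\mathcal A|^{-T_0}\big),$$
and a successful learner needs this to exceed $1/4$. $\square$

### Adaptive sampling

Now let the learner choose each sample location after seeing the earlier outcomes. Value iteration will be stable if every fitted value lies in the range of the targets observed in its true cell. Since the true coordinates are unknown, we need this for all sets of $D$ coordinates at once. Sampling every intersection of two cells would achieve it with about $N^{2D}$ points. The next lemma shows that about $N^D$ points suffice.

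In the grid $\{1,\dots,N\}^p$, a *cell* now means a set obtained by fixing exactly $D$ coordinates.

**Lemma 4.11.** *Suppose that each query at a grid point returns an arbitrary number in $[-1,1]$, and let $0<\eta<1$. Using*
$$n_0=\Big\lceil4(9N)^D\ln\frac{2(pN)^{2D}}{\eta}\Big\rceil$$
*adaptive queries, one can query every cell and construct a function $\hat y$ with values in $[-1,1]$ such that*
$$\mathrm{lo}(c)\le\hat y(z)\le\mathrm{hi}(c)+\eta\qquad\text{for every cell }c\text{ and every }z\in c.$$
*Here $\mathrm{lo}(c)$ and $\mathrm{hi}(c)$ are the smallest and largest answers received in $c$.*

*Proof.* For a cell not yet queried, set $\mathrm{lo}=1$ and $\mathrm{hi}=-1$. For an ordered pair $e=(c,c')$ of intersecting cells, possibly equal, define its gap and its midpoint by
$$w_e=\big(\mathrm{lo}(c)-\mathrm{hi}(c')\big)_+,\qquad t_e=\tfrac12\big(\mathrm{lo}(c)+\mathrm{hi}(c')\big).$$
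Gaps never increase. Their sum $\Phi$ is initially at most $2(pN)^{2D}$. While $\Phi>0$, we construct a query $z$ that reduces $\Phi$ by at least $\frac14(9N)^{-D}\Phi$, whatever the answer.

Let $J_e,J_e'$ be the coordinates fixed by the two cells of $e$, and put $j_e=|J_e\setminus J_e'|=|J_e'\setminus J_e|$.

*Step 1.* Partition the coordinates into sets $I_0,I_1,I_2$. Call $e$ *separated* if
$$J_e\cap J_e'\subseteq I_0,\qquad J_e\setminus J_e'\subseteq I_1,\qquad J_e'\setminus J_e\subseteq I_2.$$
A uniformly random partition separates each pair with probability at least $9^{-D}$. Fix a partition whose separated pairs have total gap at least $9^{-D}\Phi$.

*Step 2.* Since the cells of $e$ intersect, they prescribe the same values on their $D-j_e$ common coordinates. Call a separated pair *live* if $z$ takes those values. For $z$ uniform on $I_0$, this has probability $N^{-(D-j_e)}$. We can therefore fix $z$ on $I_0$ so that
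$$\sum_{e\text{ live}}w_eN^{-j_e}\ge(9N)^{-D}\Phi.$$

*Step 3.* Let $t$ be a median of the midpoints of the live pairs under the weights $w_eN^{-j_e}$. For a live pair, the event $z\in c$ depends only on the coordinates in $I_1$, and the event $z\in c'$ only on those in $I_2$. Each has probability $N^{-j_e}$ under a uniform choice. So we can fix $z$ on $I_1$, and separately on $I_2$, such that both
$$\sum_{e\text{ live}:\ t_e\ge t,\ z\in c}w_e\qquad\text{and}\qquad\sum_{e\text{ live}:\ t_e\le t,\ z\in c'}w_e$$
are at least $\frac12(9N)^{-D}\Phi$.

Query $z$. If the answer is at most $t$, then $\mathrm{lo}(c)$ drops to at most $t_e$ for every pair in the first sum, so each of these pairs loses at least half of its gap. If the answer exceeds $t$, then $\mathrm{hi}(c')$ rises to at least $t_e$ for every pair in the second sum, with the same effect. This is the required reduction.

After $n_0$ queries, $\Phi\le\eta$. An unqueried cell $c$ would give the pair $(c,c)$ a gap of 2, so every cell has been queried. Define $\hat y(z)=\max_{c\ni z}\mathrm{lo}(c)$. The lower bound is immediate. The upper bound holds because any two cells containing $z$ intersect, and so have gap at most $\eta$. $\square$

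Each choice in this proof can be made by the method of conditional expectations, in time polynomial in $(pN)^D$.

**Theorem 4.12.** *For every $\gamma$ and all $\epsilon,\delta\in(0,1/2)$, an adaptive learner finds $\hat Q$ with $\|\hat Q-Q^*\|\le\epsilon$ with probability at least $1-\delta$, throughout $\mathcal M_D$, from at most*
$$\frac{C_D\,|\mathcal A|}{(1-\gamma)^{3+D}\,\epsilon^{2+D}}\ \ln^3\frac{p|\mathcal A|}{(1-\gamma)\epsilon\delta}$$
*one-step samples, where $C_D$ depends only on $D$. The exponent of $\epsilon$ is optimal even when the relevant coordinates are known.*

*Proof.* Set
$$\eta=\frac{(1-\gamma)\epsilon}6,\qquad N=\Big\lceil\frac1\eta\Big\rceil,\qquad t_{\max}=\Big\lceil\frac{\ln(2/\epsilon)}{1-\gamma}\Big\rceil,\qquad k=\Big\lceil\frac8{\eta^2}\ln\frac{2t_{\max}|\mathcal A|n_0}\delta\Big\rceil.$$
Identify grid points with the boxes of side $1/N$ in $\mathcal S$, and start from $f_0=0$.

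To obtain $f_{t+1}(\cdot,a)$, run Lemma 4.11 afresh and take its output $\hat y$. Answer each query by drawing $k$ new transitions from the center of the box under action $a$, averaging $r+\gamma V_{f_t}(s')$, and clipping to $[-1,1]$.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every answer in every iteration $t<t_{\max}$ is within $\gamma\|f_t-Q^*\|+\eta$ of $Q^*$ at the queried point. On a cell of the true coordinate set, $Q^*(\cdot,a)$ varies by at most $\eta$. Applying Lemma 4.11 to these cells gives
$$\|f_{t+1}-Q^*\|\le\gamma\|f_t-Q^*\|+3\eta.$$
The final error is at most $\gamma^{t_{\max}}+3\eta/(1-\gamma)\le\epsilon$. The number of samples is $t_{\max}|\mathcal A|n_0k$, which has the stated form.

For optimality, consider the MDP that terminates immediately with mean reward zero. Among $\Omega(\epsilon^{-D})$ disjoint $d_J$-balls of radius $3\epsilon$, one receives $O(n\epsilon^D)$ samples in expectation. Adding a cone of height $3\epsilon$ to the rewards in that ball gives a confusable MDP unless $n=\Omega(\epsilon^{-(2+D)})$. $\square$

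Together with Corollary 4.5 and Theorem 4.8, this settles the exponent for one-step samples when $\gamma\ge1/2$. The sample complexity is $\epsilon^{-(2+2D)}$ when the locations are chosen in advance and $\epsilon^{-(2+D)}$ when they are chosen adaptively.

Some gaps remain. The policy bounds in Theorem 4.3 differ by a factor $1/(1-\gamma)$ beyond the logarithm, and that theorem takes the distance on actions as known. We do not claim that the power of the horizon in Theorem 4.12 is optimal.

## 5 Related Work

The linear program in Section 3 is due to Pazis and Parr (2013). Later work gives optimal non-parametric rates for policy evaluation (Chen and Qi 2022), for smooth MDPs with a simulator (Maran et al. 2024), and for continuous actions (Haußmann, Çelikok, and Kandemir 2026). These results take the geometry as given. Hao et al. (2021) select relevant features from batch data, assuming a sparse linear transition model.

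On model selection, Farahmand and Szepesvári (2011) choose among value functions by estimating their Bellman backups with a further regression. Jiang, Kulesza, and Singh (2015) treat nested abstractions, and Lee et al. (2022b) treat nested function classes under completeness conditions. Lee et al. (2022a) show that approximation, complexity and coverage cannot all be traded off optimally, already in contextual bandits. Corollary 4.4 needs no nesting or completeness, and determines the best oracle factor for each family of distance functions up to a logarithm.

The closest algorithm is the tournament of Xie and Jiang (2021), from which we take the idea of comparing two candidates on their common refinement. They assume transition densities bounded relative to the data, and they attribute part of their $\epsilon^{-4}$ sample bound to the size of this refinement. Theorem 4.3 shows that, without the density assumption, every learner must pay for the refinement of every pair of distance functions.

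That bootstrapping can hide a difference of value functions was shown for linear features by Amortila, Jiang, and Xie (2020) and by Zanette (2021), who also separates batch from online learning. Our lower bounds use this mechanism. Here it makes selection hard even when each candidate class is easy to learn from the same data. Jia et al. (2024) study the limits of trajectory data for offline evaluation, and Zanette and Wainwright (2022) develop tests based on averaged Bellman residuals.

In statistics, adaptation by pairwise comparison goes back to Lepski (1991). Cai and Low (2005) describe adaptation for linear functionals through pairs of classes, and Juditsky and Nemirovski (2020) combine pairwise estimates by a max-min rule. Bertin and Lecué (2008) and Goldenshluger and Lepski (2009) obtain intrinsic-dimension rates in regression with unknown structure. The latter rely on commuting smoothers, as does identity (7). Randomly partitioning coordinates, as in Step 1 of Lemma 4.11, is standard in the study of juntas (Fischer et al. 2004).
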